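# Strategic Abilities in Abstractions of Causal Models and Game Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which abilities of coalitions survive the abstraction of a causal model of a multi-agent system. Our models are finite, deterministic and recursive, and an ability is the power to force a final outcome. Abstractions are constructive, group agent variables into agent variables, and are consistent under all interventions on whole groups. Kerkhove, Alechina and Dastani compared the games generated at the two levels through the joint moves of all agents. We compare them for every coalition, in both directions. If each high-level agent has two actions, the low-level games are, up to strategic equivalence, exactly the reorderings of the high-level game that respect a partial order read off the high-level equations. For arbitrary finite action sets, we bound a coalition's low-level abilities by those in two reorderings of the high-level game. We also give a necessary and sufficient high-level condition for an ability to hold in every low-level model. Whether an ability does so is decidable with two actions per high-level agent and undecidable with three.

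**Keywords:** causality, abstraction, concurrent game structures, strategic ability, undecidability

## 1. Introduction

A causal model of a multi-agent system describes how decisions affect each other and the environment. To assign responsibility, one also wants to know what a group of agents could have enforced, whatever the others did. Detailed models are large, so it is attractive to answer this question in an abstract model. That is only justified if the answer carries over to the detailed model, which may not even be known.

Building on Rubenstein et al. (2017), Beckers and Halpern (2019) defined constructive abstraction, in which each high-level variable summarises a block of low-level variables. Kerkhove et al. (2025) showed how a causal model generates a concurrent game structure (CGS). Kerkhove et al. (2026) combined the two. Their first main result, Theorem 14, says that under a constructive abstraction each transition of the high-level game is matched by a sequence of joint actions in the low-level game. Since all agents cooperate in such a sequence, the theorem does not tell us what a coalition can achieve against opposition.

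Related work addresses other questions. Jørgensen et al. (2026) use causal abstraction to study when a group forms a collective agent. Śliwka et al. (2026) preserve strategic abilities when abstracting hierarchical game models, without an underlying causal abstraction. Fan and Zhang (2026) characterise constructive abstraction through the composition of interventions. To our knowledge, the abilities that constructive abstraction preserves have not been determined.

The difficulty is that abstraction forgets when decisions are made. A low-level model may order the agents differently, and it may force an agent to give up its options gradually. We call the low-level model a *refinement* if the abstraction matches agents with agents and is consistent under all interventions on whole blocks. For refinements of finite deterministic recursive models, and for abilities to force final outcomes, we obtain two main results.

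The first, Theorem 12, describes all low-level games when each high-level agent has two actions. Environment variables and low-level variables may have any finite range. Every such game is equivalent, for all coalitions at once, to the high-level game played in a possibly different order. The orders that occur are exactly those that respect a partial order defined by the high-level equations. One ingredient, Theorem 7, gives two-sided bounds for any number of actions.

The second result treats arbitrary finite action sets. Theorem 15 characterises, in terms of the high-level model alone, the abilities that hold in every refinement. Theorem 16 shows that this property is undecidable as soon as agents may have three actions. So no effective criterion extends the first result beyond two actions.

Section 2 fixes the definitions. Sections 3 and 4 present the two results, and Section 5 discusses their scope. Two longer proofs are in the appendices.

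## 2. Background

We recall causal models, their abstractions and the games they generate, and then say how games will be compared.

### 2.1. Causal Models

**Definition 1 (Causal Model (Halpern, 2016))** *A causal model $\mathcal M$ has exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(X)$ for each variable, and an equation $F_X$ for each $X\in\mathcal V$. A context $u$ assigns values to $\mathcal U$.*

The *parents* $pa(X)$ are the endogenous variables on which $F_X$ depends for some setting of its other arguments. Throughout, models have finitely many variables with finite ranges, and they are *recursive*: the parent relation is acyclic. The *level* $\mathrm{lev}(X)$ is $1$ if $X$ has no parents, and otherwise one more than the largest level of a parent.

We write $\mathcal M(u,\mathbf X\leftarrow\mathbf x)$ for the solution in context $u$ after an intervention. Some endogenous variables are designated as *agent variables*, and the others are *environment variables*.

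### 2.2. Causal Abstraction

Let $\mathcal M_H$ be a model with a nonempty set $Ag$ of agent variables, each with at least two values. We call these variables *agents*.

**Definition 2 (Refinement)** *A refinement of $\mathcal M_H$ is a model $\mathcal M_L$ with disjoint nonempty blocks $Z_X\subseteq\mathcal V_L$ for $X\in\mathcal V_H$, surjections $\tau_X:\mathcal R(Z_X)\to\mathcal R(X)$, and a surjection $\tau_{\mathcal U}$ from low-level to high-level contexts. We write $\tau$ for the map that applies the $\tau_X$ blockwise. The agent variables of $\mathcal M_L$ must be exactly the members of the blocks $Z_A$ with $A\in Ag$. For all contexts $u_L$, all $\mathbf X\subseteq\mathcal V_H$ and all block assignments $z_X$, we require*

$$\tau\big(\mathcal M_L(u_L,(Z_X\leftarrow z_X)_{X\in\mathbf X})\big)=\mathcal M_H\big(\tau_{\mathcal U}(u_L),(X\leftarrow\tau_X(z_X))_{X\in\mathbf X}\big).\tag{1}$$

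Some low-level environment variables may lie outside all blocks. This is constructive abstraction as in Kerkhove et al. (2026, Definition 6), with two conventions made explicit. Agents correspond to agents, and the allowed interventions are those on whole blocks, as in Geiger et al. (2025). All assignments to a block are included because the game offers all of them to the agents. Every model refines itself.

**Example 1** A dispatcher $A$ chooses one of three tracks, and a driver $B$ follows. The equations are $A:=U$ and $B:=A$, with ranges $\{0,1,2\}$.

At the low level, each sets two binary switches. The pair $(a_1,a_2)$ means track $0$ if $a_1=0$ and track $1+a_2$ otherwise, and likewise for $B$. The equations
$$A_1:=[U\ne0],\qquad A_2:=A_1\wedge[U=2],\qquad B_1:=A_1,\qquad B_2:=A_2$$
define a refinement. These four variables have levels $1,2,2,3$.

### 2.3. Causal CGS

We make the order of play a parameter in the construction of Kerkhove et al. (2025).

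**Definition 3 (Scheduled Causal CGS)** *A schedule $r$ assigns a positive integer to each agent variable. Given a model $\mathcal M$ and a context $u$, the game $CGS^r$ has one round for each value of $r$, in increasing order. In a round, the variables scheduled for it simultaneously choose values. A state is the assignment $\mathbf X=\mathbf x$ chosen so far, and its label is $\mathcal M(u,\mathbf X\leftarrow\mathbf x)$. The states after the last round are absorbing and are called leaves.*

Only the order induced by $r$, including its ties, matters. The causal CGS is the case $r=\mathrm{lev}$. We write $CGS_L$ and $CGS_H$ for the causal CGS of the two models, in corresponding contexts, and $CGS_H^r$ for the high-level game with schedule $r$.

A *coalition* is a set $C\subseteq Ag$, and $\bar C=Ag\setminus C$. In $CGS_L$, the variables $Z_C=\bigcup_{A\in C}Z_A$ play for $C$. Agents see the current state, as in Alur et al. (2002).

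A joint strategy therefore amounts to a map $\sigma$ from assignments of the opponents' variables to assignments of the coalition's variables, in which each output depends only on inputs from strictly earlier rounds. Two opposing strategies produce the unique assignment consistent with both maps.

The *profile* of a high-level leaf is its assignment $a\in\mathcal R(Ag)$. The profile of a low-level leaf $z$ is $(\tau_A(z_A))_{A\in Ag}$.

**Definition 4 (Ability)** *A coalition $C$ can force a goal $\Gamma\subseteq\mathcal R(Ag)$ if it has a joint strategy under which every reachable leaf has its profile in $\Gamma$.*

By (1), the abstracted label of a leaf with profile $a$ is $\mathcal M_H(u,Ag\leftarrow a)$. Thus forcing a Boolean combination of high-level events at the end of the game, including events about the environment, is forcing a goal. Neither the game tree nor the profiles depend on the context, so we leave it implicit.

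### 2.4. CGS Abstraction

Kerkhove et al. (2026, Definition 11) require a high-level transition to be matched from every low-level state with the corresponding label. The label of the root also occurs at an absorbing leaf, namely the one reached when everybody follows the equations. We therefore read their requirement as a simulation between corresponding states. Even then, their Theorem 14 needs a condition on the order of play.

**Example 2** Take binary variables $E:=U_1$, $A:=E$ and $B:=U_2$, with agents $A$ and $B$. In $CGS_H$, agent $B$ moves first, so $A$ can force $A=B$.

Refine the model by passing $U_2$ to $B$ through two hidden variables. Now $A$ moves first, and $B$ can force $A\neq B$. Moreover, in context $(0,0)$ the high-level labels of $(A,B)$ can run through $(0,0),(0,1),(1,1)$. No low-level path does this, since every low-level state with $B=1$ is a leaf.

We compare games by the powers of their players, in the tradition of van Benthem (2002). The following notion is a Chu transform (Pratt, 1999) between their strategic forms.

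**Definition 5 (Strategic Equivalence)** *Write $G\le_C G'$ if there is a map $\Phi$ from strategies of $C$ in $G$ to strategies of $C$ in $G'$, and a map $\Psi$ from strategies of $\bar C$ in $G'$ to strategies of $\bar C$ in $G$, such that $(\Phi\sigma,\sigma')$ and $(\sigma,\Psi\sigma')$ always produce the same profile. The games are strategically equivalent if $G\le_C G'$ and $G'\le_C G$ for every $C$.*

If $G\le_CG'$, then every goal that $C$ can force in $G$ can be forced in $G'$. The same holds for every expected payoff on profiles that $C$ can guarantee by a lottery over joint strategies. Exchanging $\Phi$ and $\Psi$ shows that $G\le_CG'$ if and only if $G'\le_{\bar C}G$.

## 3. Connecting Abstractions

We first relate a given low-level game to reorderings of the high-level game, and then determine which reorderings occur. A low-level block narrows down its options over time, much as in the commitment games of Bade et al. (2009). We record two moments in this process.

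**Definition 6 (Deadlines)** *Given a refinement, the early deadline $e(A)$ of an agent is the least $t$ such that no assignment to the variables of $Z_A$ of level at most $t$ leaves all values of $A$ attainable. The late deadline $l(A)$ is the least $t$ such that $\tau_A$ depends only on variables of level at most $t$.*

We have $1\le e(A)\le l(A)$. Equality holds if $A$ has two values, since excluding one value determines the other. It also holds if $Z_A$ lies within one level.

**Theorem 7** *Let $\mathcal M_L$ refine $\mathcal M_H$. For a coalition $C$, let the schedule $r_C$ equal $e$ on $C$ and $l$ on $\bar C$.*

*(a) For every $C$, we have $CGS_H^{r_C}\le_C CGS_L\le_C CGS_H^{r_{\bar C}}$.*

*(b) If $e=l$, then $CGS_L$ is strategically equivalent to $CGS_H^l$.*

*(c) If each agent block lies within one level, then applying $\tau$ blockwise maps the states of $CGS_L$ onto those of $CGS_H^l$ and commutes with both transitions and labels.*

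**Proof** By the definition of $e(A)$, there is a map $s_A:\mathcal R(A)\to\mathcal R(Z_A)$ with $\tau_A(s_A(a))=a$ whose components below level $e(A)$ do not depend on $a$. Write $s_C$ and $\tau_{\bar C}$ for the blockwise maps, and put
$$\Phi\sigma=s_C\circ\sigma\circ\tau_{\bar C},\qquad \Psi\sigma'=\tau_{\bar C}\circ\sigma'\circ s_C.$$

Under $\Phi\sigma$, a variable of $Z_A$ at level $t<e(A)$ is constant. If $t\ge e(A)$, it depends only on values $\tau_B(z_B)$ with $l(B)<e(A)$, hence only on variables below level $t$. So $\Phi\sigma$ is a strategy in $CGS_L$.

Under $\Psi\sigma'$, the value of $B\in\bar C$ depends only on variables of $Z_C$ below level $l(B)$. These depend on the value of $A\in C$ only if $e(A)<l(B)$. So $\Psi\sigma'$ is a strategy in $CGS_H^{r_C}$.

Suppose $(\sigma,\Psi\sigma')$ produces $a$. Then $z_C=s_C(a_C)$ and $z_{\bar C}=\sigma'(z_C)$ are consistent with $\Phi\sigma$ and $\sigma'$, and have profile $a$. This proves the first comparison in (a). The second is the first applied to $\bar C$, and (b) follows.

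In (c), the same agents move in corresponding rounds, and each state assigns values to whole blocks. A transition appends the values chosen in a round, so it commutes with $\tau$. The map on states is onto because each $\tau_A$ is, and labels correspond by (1). ∎

In case (c), each agent's move can be projected or lifted independently of the others. The map is thus an alternating bisimulation in the sense of Alur et al. (1998). If $l$ also orders the agents as their high-level levels do, we recover the correspondence intended by Kerkhove et al. (2026). Their baking example is of this kind.

To find out which deadlines are possible, we isolate the timing information in a refinement.

**Definition 8 (Timed Cover)** *A timed cover of $\mathcal M_H$ of length $n\ge1$ gives each $X\in\mathcal V_H$:*

- *a finite set $D_X$ and a surjection $v_X:D_X\to\mathcal R(X)$;*
- *equivalence relations ${\sim_0}\supseteq\dots\supseteq{\sim_n}$ on $D_X$, where $\sim_0$ is total and $\sim_n$ is equality;*
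- *for each context $u$, a map $f_{X,u}:\prod_{Y\in pa(X)}D_Y\to D_X$ with $v_X(f_{X,u}(d))=F_X(u,(v_Y(d_Y))_Y)$.*

*For $t<n$, each $f_{X,u}$ must send componentwise $\sim_t$-equivalent arguments to $\sim_{t+1}$-equivalent results.*

**Lemma 9** *Every refinement gives a timed cover in which $D_X=\mathcal R(Z_X)$, $v_X=\tau_X$, and $\sim_t$ is agreement on the variables of level at most $t$.*

**Proof** Let $n$ be the largest level in $\mathcal M_L$, and choose a preimage $u_L$ of each context $u$. To compute $f_{X,u}(d)$, set the parent blocks to $d$, set all other blocks except $Z_X$ to fixed assignments, and read off $Z_X$ in context $u_L$. The required equation is an instance of (1).

If two such interventions agree up to level $t$, then by induction on levels so do their solutions. The variables of $Z_X$ are not intervened on, so they also agree at level $t+1$. ∎

**Lemma 10** *For every timed cover there is a refinement with maps $\mathrm{dec}_X:\mathcal R(Z_X)\to D_X$ and $\mathrm{enc}_X:D_X\to\mathcal R(Z_X)$ such that:*

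1. *$\tau_X=v_X\circ\mathrm{dec}_X$, and $\mathrm{dec}_X\circ\mathrm{enc}_X$ is the identity;*
2. *the variables of level at most $t$ determine the $\sim_t$-class of $\mathrm{dec}_X(z)$;*
3. *the $\sim_t$-class of $d$ determines $\mathrm{enc}_X(d)$ up to level $t$.*

The idea is to announce an element of $D_X$ one equivalence class at a time. Appendix A gives the proof.

The constraints on deadlines come from pairs of values. Relating such pairs is the idea behind contrastive causation (Schaffer, 2005).

**Definition 11 (Contrast Order)** *A contrast of $X\in\mathcal V_H$ is a pair $(X,\{x,x'\})$ with $x\ne x'$. There is an edge from $(X,\{x,x'\})$ to $(Y,\{y,y'\})$ if, for some context and some values of the other arguments, changing $X$ from $x$ to $x'$ changes $F_Y$ between $y$ and $y'$. For two-valued agents, write $A\prec B$ if a nonempty path leads from the contrast of $A$ to that of $B$. A schedule $r$ is compatible if $A\prec B$ implies $r(A)<r(B)$.*

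Edges go from parents to children, so $\prec$ is a strict partial order and the high-level levels form a compatible schedule. We can now state the first main result.

**Theorem 12** *Suppose every agent of $\mathcal M_H$ has two values.*

*(a) For every refinement, $l$ is compatible and $CGS_L$ is strategically equivalent to $CGS_H^l$.*

*(b) For every compatible schedule $r$, some refinement has $CGS_L$ strategically equivalent to $CGS_H^r$.*

**Proof** (a) The equivalence is Theorem 7(b). For compatibility, use the cover from Lemma 9. For a contrast $\gamma=(X,\{x,x'\})$, let $d(\gamma)\geq 1$ be the least $t$ such that no preimage of $x$ is $\sim_t$-equivalent to a preimage of $x'$. For the contrast of an agent $A$, this is $l(A)$.

Consider an edge from $\gamma$ to $\gamma'=(Y,\{y,y'\})$. Choose $\sim_{d(\gamma)-1}$-equivalent preimages of $x$ and $x'$. Apply $f_{Y,u}$ to both, using the context that witnesses the edge and fixed preimages of the other witnessing values. The results are $\sim_{d(\gamma)}$-equivalent preimages of $y$ and $y'$. Hence $d(\gamma')>d(\gamma)$, and $l$ is compatible.

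(b) Let $m=|\mathcal V_H|$. For a contrast $\gamma$ of an environment variable, let $r(\gamma)$ be the largest $r(A)$ such that a path leads from the contrast of $A$ to $\gamma$, or $0$ if there is no such agent. Define
$$d(\gamma)=\begin{cases}(m+1)\,r(A)&\text{if $\gamma$ is the contrast of an agent $A$,}\\ (m+1)\,r(\gamma)+\mathrm{lev}(X)&\text{if $\gamma$ is a contrast of an environment variable $X$.}\end{cases}$$

This function strictly increases along edges. On an edge into an environment variable, the multiplier of $m+1$ does not decrease and the added term increases. On an edge into an agent, the multiplier strictly increases by compatibility, while the added term was at most $m$.

Put $D_X=\mathcal R(X)$, let $v_X$ be the identity, and let $f_{X,u}=F_X(u,\cdot)$. Let $\sim_t$ be the equivalence relation generated by the contrasts with $d(\gamma)>t$. It is total for $t=0$ and is equality for $t=\max d$.

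Two $\sim_t$-equivalent tuples of arguments are joined by steps that each change one argument along a contrast with $d>t$. Each step leaves $F_X$ unchanged or changes it along a contrast with $d>t+1$. So we have a timed cover.

For an agent $A$, the relation $\sim_t$ is total for $t<(m+1)r(A)$ and is equality from then on. The refinement from Lemma 10 therefore has $l(A)=(m+1)r(A)$, and Theorem 7(b) applies. ∎

**Corollary 13** *Suppose every agent of $\mathcal M_H$ has two values.*

*(a) A coalition can force a goal in every refinement if and only if it can force it in $CGS_H^r$ for every compatible $r$. The same holds with "some" in both places. Both properties are decidable.*

*(b) All coalitions have the same abilities in every refinement as in $CGS_H$ if and only if $\prec$ is a linear order.*

**Proof** Part (a) follows from Theorem 12, since there are finitely many orders of play. If $\prec$ is linear, all compatible schedules give the game $CGS_H$.

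Otherwise, take incomparable agents $A$ and $B$, and name their values $0$ and $1$. There are compatible schedules with either one strictly first. Agent $B$ can force $A=B$ in one of them and cannot in the other. By Theorem 12(b), some refinement differs from $CGS_H$. ∎

In Example 2 the agents are incomparable, which explains the reversal. Being an ancestor in the causal graph does not prevent this. Let $A$ and $U$ be binary, let $E:=A$ if $U=0$ and $E:=2$ otherwise, and let $B:=[E=2]$. The contrast of $A$ reaches only $(E,\{0,1\})$, so in some refinement $B$ has an earlier deadline than its ancestor $A$.

Example 1 shows what changes with three values. At the high level, the driver moves last and can force $B=A+1 \bmod 3$. At the low level, after $A_1=1$, the driver would have to keep tracks $2$ and $0$ open until $A_2$ is known. Neither value of $B_1$ does so. The ability is lost although $B$ depends directly on $A$.

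## 4. Ability Preservation in Abstractions

We now allow arbitrary finite ranges. In every refinement, a block can implement a fixed value, and it can behave as its equations would on imagined inputs. A coalition with a strategy can also react to imagined behaviour of its opponents. It turns out that only these three operations matter.

**Definition 14 (Scripts)** *Fix a coalition $C$. The scripts for the variables of $\mathcal M_H$ are the finite terms generated as follows.*

- *Every $x\in\mathcal R(X)$ is a script for $X$.*
- *If $u$ is a context and $s$ consists of one script for each parent of $X$, then $\mathrm{obey}_{X,u}(s)$ is a script for $X$.*
- *If $A\in C$ and $s$ consists of one script for each agent in $\bar C$, then $\mathrm{react}_A(s)$ is a script for $A$.*

*An evaluation $v$ gives every script for $X$ a value in $\mathcal R(X)$, subject to $v(x)=x$ and $v(\mathrm{obey}_{X,u}(s))=F_X(u,v(s))$. It wins $\Gamma$ for $C$ if*
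$$\big((v(\mathrm{react}_A(s)))_{A\in C},\ v(s)\big)\in\Gamma$$
*for every tuple $s$ of scripts for $\bar C$. It is bounded if, for some $k\ge1$, the value of each script depends only on the top $k$ layers of the term.*

Boundedness is the property that defines definite tree languages (Heuter, 1988). Definition 14 does not mention any low-level model.

**Theorem 15** *For every $\mathcal M_H$, coalition $C$ and goal $\Gamma$, the following are equivalent.*

1. *In some refinement, $C$ can force $\Gamma$.*
2. *In some refinement, $\bar C$ cannot force the complement of $\Gamma$.*
3. *Some bounded evaluation wins $\Gamma$ for $C$.*

*In particular, a coalition can force a goal in every refinement if and only if no bounded evaluation wins the complementary goal for its opponents.*

**Proof** (1 ⇒ 2) Two opposing strategies cannot force disjoint goals.

(2 ⇒ 3) Modify $CGS_L$ so that in each round $Z_{\bar C}$ moves first and $Z_C$ answers. The strategies of $\bar C$ are unchanged, and the new game is finite with perfect information. By backward induction, $C$ can force $\Gamma$ in it. This gives a map $\psi:\mathcal R(Z_{\bar C})\to\mathcal R(Z_C)$ such that $(\psi(z),z)$ always has its profile in $\Gamma$, and inputs that agree up to level $t$ have outputs that agree up to level $t$.

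Interpret each script as a block assignment. A value is interpreted by a fixed preimage, $\mathrm{obey}_{X,u}$ by the map $f_{X,u}$ of Lemma 9, and $\mathrm{react}_A$ by the $Z_A$-component of $\psi$. Applying $\tau$ to the interpretations gives an evaluation that wins $\Gamma$.

We show by induction that scripts agreeing on their top $2t$ layers have interpretations agreeing up to level $t$. The case $t=0$ is trivial. Assume it for $t$. By Lemma 9, values and obey-scripts that agree on their top $2t+1$ layers have interpretations agreeing up to level $t+1$. The arguments of a reaction are scripts for $\bar C$, so they are of these two forms. By the property of $\psi$, reactions that agree on their top $2t+2$ layers also have interpretations agreeing up to level $t+1$. Since $\mathcal M_L$ has finitely many levels, the evaluation is bounded.

(3 ⇒ 1) Let $k$ be the bound. Let $D_X$ be the finite set of scripts for $X$ modulo agreement on the top $k$ layers, and let $\sim_t$ be agreement on the top $t$ layers. Both obey and react induce maps on these sets that turn $\sim_t$ into $\sim_{t+1}$ for $t<k$. The obey maps and the evaluation thus form a timed cover.

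In the refinement from Lemma 10, let each $A\in C$ answer the opponents' assignment $z$ with
$$\mathrm{enc}_A\big(\mathrm{react}_A((\mathrm{dec}_B(z_B))_{B\in\bar C})\big).$$
Its variables of level $t$ depend only on the $\sim_t$-class of the reaction. That class depends only on the $\sim_{t-1}$-classes of the arguments, hence only on the variables of $z$ below level $t$. So this is a strategy. It forces $\Gamma$ because the evaluation wins $\Gamma$. ∎

For each fixed $k$, condition 3 can be checked by a finite search. There are finitely many possible top $k$ layers, and each requirement on an evaluation involves at most the top $k+1$ layers. The next theorem implies that there is no computable bound on the $k$ that is needed.

**Theorem 16** *Given $\mathcal M_H$, a coalition and a goal, deciding whether the coalition can force the goal in every refinement is $\Pi^0_1$-complete. With "some refinement" it is $\Sigma^0_1$-complete. Both statements hold even if every high-level variable has at most three values and every high-level equation is a constant or copies another variable.*

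**Sketch of Proof** We reduce from the domino problem. A script is read as an alleged tiled grid. The goal requires one bit to be carried across the grid unless a defect is exposed. If the tiles cover the plane, the bit can come from arbitrarily far away, and no bounded evaluation exists. Otherwise every large region has a defect, and a bounded evaluation can expose it. Appendix B gives the full proof. ∎

Abilities in $CGS_H$ are decidable, and $\mathcal M_H$ refines itself. The first problem therefore remains undecidable when the coalition is known to have the ability in $CGS_H$.

Undecidability of rules of bounded depth is a known phenomenon. It goes back to Naor and Stockmeyer (1995) for grids. It has recently been shown for constant-time local algorithms on trees with inputs (arXiv:2612.12370, 2026) and for unification in the modal logic K (Pawlowski, 2026). Our proof does not use those theorems. Its particular difficulty is that a subscript reveals only one of three values, which must serve both to check the grid and to carry the bit.

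## 5. Conclusion and Discussion

We have extended the comparison of Kerkhove et al. (2026) from the joint moves of all agents to the abilities of every coalition. With two actions per high-level agent, the order of play is the only information about these abilities that abstraction loses, and the high-level equations determine which orders are possible. With more actions, bounded evaluations still characterise the abilities that hold in all refinements, but no algorithm recognises them. If the deadlines of the intended refinement are known, Theorem 7 gives bounds that can be computed in the high-level game.

Our abilities concern final outcomes under perfect information. Intermediate labels are preserved in Theorem 7(c), but in general (1) says nothing about a state in which only part of a block has moved.

The choice of allowed interventions also matters. Beckers and Halpern (2019) require consistency for every intervention that has a high-level image, a condition that Fan and Zhang (2026) show can exclude natural aggregations. Theorems 7 and 12(a) hold under that stricter requirement too. We do not claim that the refinements built in Lemma 10 meet it.

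Finally, our reduction uses an unbounded number of agents. It would be useful to find natural classes of models with three or more actions for which the condition in Theorem 15 is decidable, and to treat probabilistic models in which agents observe the context only in part.

## Appendix A. Proof of Lemma 10

**Proof** Keep the exogenous variables, and let $\tau_{\mathcal U}$ be the identity. Put $Z_X=\{X_1,\dots,X_n\}$. A value of $X_t$ is a pair consisting of a $\sim_t$-class of $D_X$ and a bit.

To decode an assignment, start with $K_0^X=D_X$. Let $K_t^X$ be the class named by $X_t$ if that class lies inside $K_{t-1}^X$. Otherwise let it be the first $\sim_t$-class inside $K_{t-1}^X$, in some fixed order. Then $K_n^X$ is a singleton, and its element is $\mathrm{dec}_X(z)$.

The encoding of $d$ lists the classes of $d$, with all bits $0$. With $\tau_X=v_X\circ\mathrm{dec}_X$, property 1 holds and $\tau_X$ is onto.

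The equation for $X_t$ sets its class to the $\sim_t$-class of $f_{X,u}(d)$, where $d_Y\in K_{t-1}^Y$ for each parent $Y$. By Definition 8, the choice of $d$ is irrelevant. The bit of $X_1$ is $0$, and for $t>1$ the bit of $X_t$ copies that of $X_{t-1}$. Thus $X_t$ depends only on variables of smaller index, and for $t>1$ it does depend on $X_{t-1}$. The model is recursive and $\mathrm{lev}(X_t)=t$. Properties 2 and 3 follow.

Consider the solution under an intervention on whole blocks, and let $d_Y$ be the decoded element of each block $Z_Y$. If $Z_X$ is not intervened on, its variables list the classes of $f_{X,u}((d_Y)_{Y\in pa(X)})$, so $d_X$ is this element. Therefore $v_X(d_X)=F_X(u,(v_Y(d_Y))_Y)$. The abstracted solution satisfies the equations of the intervened high-level model. That model has a unique solution, which gives (1). ∎

## Appendix B. Proof of Theorem 16

We use the theorem of Berger (1966): deciding whether a finite set of Wang tiles can tile $\mathbb Z^2$ is $\Pi^0_1$-complete. By compactness, if it cannot, then for some $m$ it cannot tile an $m\times m$ square. Fix a nonempty tile set. We first turn it into a labelling problem, and then into a causal model.

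**Pointers.** There are ten pointers. Each pointer $P$ has a displacement and a set $nx(P)$ of continuations.

| Pointer | Displacement | Continuations |
|---|---|---|
| $W$ | $(-1,0)$ | none |
| $S$ | $(0,-1)$ | none |
| $W'$ | $(-1,0)$ | $S$ |
| $S'$ | $(0,-1)$ | $W$ |
| $p_1$ | $(-1,0)$ | $h_1$ |
| $p_2$ | $(0,-1)$ | $h_2$ |
| $p_3$ | $(-1,-1)$ | $h_3$ |
| $h_1$ | $(1,0)$ | $W,\ W'$ |
| $h_2$ | $(0,1)$ | $S,\ S'$ |
| $h_3$ | $(1,1)$ | $W',\ S'$ |

Displacements add along words. The *height* of a word is the sum of the two coordinates of its displacement. A *$P$-route* is a nonempty word that starts with $P$ and in which each further letter is a continuation of the previous one. It is *maximal* if it ends in $W$ or $S$.

The pointers $p_i$ and $h_i$ are called *tests*. The maximal routes that start with a test are
$$h_1W,\quad h_1W'S,\quad h_2S,\quad h_2S'W,\quad h_3W'S,\quad h_3S'W,$$
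and these six words preceded by the corresponding $p_i$. Each has exactly one nonempty prefix of displacement zero, called its *loop*. Every other nonempty prefix has height $\pm1$ or $\pm2$.

**Networks.** A *kind* consists of a tile, a residue modulo $3$, a *mode* and a *next mode*, the last two taken from $\{0,1,*\}$. A kind $\kappa'$ *may follow* $\kappa$ along $P$ if its residue is that of $\kappa$ plus the height of $P$. For $P=W$ and $P=S$ we require two more things: the tile of $\kappa'$ fits to the west, respectively south, of the tile of $\kappa$, and the mode of $\kappa'$ is the next mode of $\kappa$.

A *network* is a set of nodes, each with a kind $\kappa(z)$ and a successor $zP$ for every pointer. The successor is either a node whose kind may follow $\kappa(z)$ along $P$, or one of three *terminals* $0,1,2$. Every pointer leads from a terminal to itself.

The *depth-$k$ view* of $z$ records the kind or terminal at $zw$ for all words $w$ of length at most $k$. Write $z\equiv_k z'$ if these views agree. In that case $zw\equiv_{k-|w|}z'w$ for $|w|\le k$. A route followed from $z$ *meets* the elements $zw$, where $w$ ranges over its nonempty prefixes.

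**Labellings.** A labelling gives every node outputs $out_P(z)\in\{0,1,2\}$, one per pointer. A terminal outputs its own value. The inputs of a node are $in_P(z)=out_P(zP)$. Inputs and outputs are *legal* for a kind if there are $c\in\{0,1,2\}$ and $x\in\{0,1\}$ satisfying three conditions.

- **R1.** If $c=2$, then $in_P\ne2$ for some test $P$. If $c=1$, then $in_P=2$ for some test $P$.
- **R2.** $out_W=out_S=\max(c,x)$. For every other pointer $P$,
$$\max\Big(c,\min_{Q\in nx(P)}in_Q\Big)\le out_P\le\max\Big(c,\max_{Q\in nx(P)}in_Q\Big).$$
- **R3.** If the mode is $0$ or $1$, then $x$ equals the mode. If it is $*$, then
$$\min(1,in_W)\le x\le\max(c,in_W,in_S,in_{p_1},in_{p_2},in_{p_3}).$$

Informally, $c=2$ claims that some loop does not close, and $x$ is the bit being carried. Letting a labelling point to a defect is a familiar device in local computation; see Balliu et al. (2020).

A *local rule* computes the outputs of a node from its depth-$k$ view, for some fixed $k$.

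**Lemma 17** *(a) If the tiles can tile the plane, no local rule is legal on all networks that use no terminals. (b) If they cannot, some local rule is legal on all networks.*

**Proof of (a)** For $b\in\{0,1\}$, form a network $N_b$ on $\mathbb Z^2$ in which pointers act by their displacements. The node $(i,j)$ has its tile from a fixed tiling, and residue $i+j$. Its mode is $b$ if $i+j\le0$ and $*$ otherwise. Its next mode is $b$ if $i+j\le1$ and $*$ otherwise.

Consider a legal labelling, with witnesses $c(z)$ and $x(z)$. By R2 and induction along continuations, $in_P(z)=2$ whenever every maximal $P$-route from $z$ meets a node with $c=2$. For a test $P$, every such route meets $z$ itself. So R1 excludes $c(z)=2$. The upper bounds in R2 now show that no output is $2$, and R1 gives $c=0$ everywhere.

In $N_1$, the lower bound in R3 gives $x=1$ everywhere, by induction on $i+j$.

In $N_0$, R2 bounds $in_P(z)$ by the largest $x(zw)$ over maximal $P$-routes $w$. For $P\in\{W,S,p_1,p_2,p_3\}$, all these routes have negative height. The upper bound in R3 thus gives $x=0$ everywhere, again by induction on $i+j$.

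Hence $out_W=b$ throughout $N_b$. But a node with $i+j>2k+1$ has the same depth-$k$ view in both networks. ∎

**Proof of (b)** Choose $m$ such that no $m\times m$ square can be tiled, and put $n=2m+2$. Number the finitely many depth-$n$ views of nodes by distinct positive integers. Let $\theta(z)$ be the number of the view of $z$, and put $\theta=0$ on terminals. All choices below are resolved by a fixed order on pointers.

A node $z$ *fails* a test $P$ if $\theta(zw)\ne\theta(z)$ for some loop $w$ starting with $P$. In that case, some maximal $P$-route from $z$ meets no element with number $\theta(z)$. Indeed, take a maximal route whose loop is $w$. Its other nonempty prefixes lead to terminals or to nodes with a different residue.

Steps 1 and 2 adapt the two-pass construction of a semi-kernel of a directed graph, whose existence is due to Chvátal and Lovász (1974).

*Step 1: marking defects.* Define a set $K$ that contains the terminals $1$ and $2$ but not $0$. Treat nodes in order of increasing $\theta$. Put $z$ in $K$ if it fails some test $P$ such that no $P$-route from $z$ meets a member of $K$ with smaller $\theta$. Call the first such test $P(z)$. By construction,

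$$\text{if $z$ fails $P$, then $z\in K$ or some $P$-route from $z$ meets $K$.}\tag{2}$$

*Step 2: defining $c$.* Put $\mu(z)=\theta(z)$ for $z\in K$, and $\mu(z)=\infty$ otherwise. Let $\lambda_P(z)$ be the maximum, over all maximal $P$-routes from $z$, of the least value of $\mu$ that the route meets.

For a node $z\in K$, some maximal $P(z)$-route meets neither the number $\theta(z)$ nor a member of $K$ with a smaller number. Hence
$$\lambda_{P(z)}(z)>\theta(z).\tag{3}$$

When $nx(P)\ne\emptyset$, the *preferred continuation* of $P$ at $y$ is the $Q\in nx(P)$ that maximises $\lambda_Q(y)$. The *preferred $P$-route* from $z$ follows $P$ and then always takes the preferred continuation at the element just reached. We have
$$\lambda_P(z)=\min\Big(\mu(zP),\max_{Q\in nx(P)}\lambda_Q(zP)\Big),$$
where the second term is omitted if $nx(P)=\emptyset$. So every element met by the preferred $P$-route has $\mu\ge\lambda_P(z)$.

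Let $c$ of a terminal be its value, and let $c=0$ on nodes outside $K$. Treat the nodes $z\in K$ in order of decreasing $\theta$. Set $c(z)=1$ if the preferred $P(z)$-route from $z$ meets an element with $c=2$, and set $c(z)=2$ otherwise. By (3), this route meets only elements that are outside $K$ or have larger $\theta$, so $c$ is well defined. Note that $c\ge1$ exactly on $K$.

*Step 3: defining $x$ and the outputs.* Call a node $z$ a *seed* in either of these cases:

- its mode is $1$;
- its mode is $*$, and either $z\in K$ or some route from $z$ starting with $W,S,p_1,p_2$ or $p_3$ meets $K$.

Put $x(z)=1$ if some word $w\in\{W,S\}^*$ of length at most $2m$ leads from $z$ to a seed, while all proper prefixes of $w$ lead to nodes of mode $*$. The empty word is allowed, and it counts as a proper prefix of every nonempty word. Otherwise put $x(z)=0$.

Let $out_W=out_S=\max(c,x)$. For each other pointer $P$, with preferred continuation $Q$ at $z$, let
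$$out_P(z)=\max\Big(c(z),\ in_Q(z),\ \min\big(1,\max_{Q'\in nx(P)}in_{Q'}(z)\big)\Big).$$
This recursion ends because routes have length at most four.

The recursions in Steps 1 and 2 have at most as many stages as there are depth-$n$ views, and each stage looks a bounded distance ahead. Step 3 also looks a bounded distance ahead. So we have defined a local rule.

The rule satisfies R2 by definition. Induction along continuations gives two further facts:

- $in_P(z)=2$ exactly when the preferred $P$-route from $z$ meets an element with $c=2$;
- $in_P(z)\ge1$ whenever some $P$-route from $z$ meets $K$.

The first fact, applied to $P(z)$, gives R1. At nodes of mode $0$ or $1$, R3 is immediate.

Suppose $z$ has mode $*$ and $x(z)=1$. If $z$ is a seed, then $c(z)\ge1$ or the second fact applies. If it is not, then $x(zW)=1$ or $x(zS)=1$. In each case the upper bound in R3 holds. Only the lower bound in R3 remains.

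*Step 4: away from seeds, the network looks like a grid.* Let $z$ have mode $*$ and not be a seed. By (2), it does not fail $p_i$. So $y=zp_i$ is a node and $yh_i\equiv_n z$.

Moreover, $y\notin K$ and no $h_i$-route from $y$ meets $K$, since otherwise a $p_i$-route from $z$ would meet $K$. By (2) again, $y$ does not fail $h_i$. For every loop $h_i\beta$, we get $z\beta\equiv_{n-|\beta|}yh_i\beta\equiv_n y$. Taking $i=1,2,3$ gives
$$zW\equiv_{n-1}zp_1\equiv_{n-1}zW',\qquad zS\equiv_{n-1}zp_2\equiv_{n-1}zS',\qquad zW'S\equiv_{n-2}zS'W.$$
Therefore
$$zW\text{ and }zS\text{ are nodes, and }zWS\equiv_{2m}zSW.\tag{4}$$

*Step 5: the lower bound in R3.* Suppose $z$ has mode $*$, $x(z)=0$ and $in_W(z)\ge1$. Then $z$ is not a seed, so $zW$ is a node outside $K$, and therefore $x(zW)=1$. Prefix $W$ to a word witnessing this. Since $x(z)=0$, the resulting word has length exactly $2m+1$. Thus, for each $j\le2m$, some word in $\{W,S\}^j$ leads from $z$ to a node of mode $*$.

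We show by induction on $j\le2m$ that every word in $\{W,S\}^j$ leads from $z$ to a node of mode $*$, whose kind depends only on the number of letters $W$ in the word. This is clear for $j=0$.

For $j>0$, all shorter words lead to nodes of mode $*$. None of these nodes is a seed, because $x(z)=0$, so (4) holds at all of them. Hence words of length $j$ lead to nodes, and exchanging two adjacent letters preserves the kind reached. Changing the last letter preserves the mode, since the $W$-successor and the $S$-successor of a node have the same mode. These two operations connect all words of length $j$. As one of the words reaches mode $*$, all of them do.

Place the tile of $zW^aS^b$ at $(-a,-b)$, for $a,b\ge0$ with $a+b\le2m$. By what we have just shown and the definition of a network, adjacent tiles fit. This triangle contains an $m\times m$ square, a contradiction. ∎

**Proof of Theorem 16** By Theorem 15 and the finite search described after it, the problem for some refinement is in $\Sigma^0_1$, and the problem for every refinement is in $\Pi^0_1$.

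For hardness, build a model with one context and the following agents:

- for every kind $\kappa$ and pointer $P$, agents $A_{\kappa,P}:=0$ and $B_{\kappa,P}:=A_{\kappa,P}$, with range $\{0,1,2\}$;
- for every pointer $P$, finitely many binary *selectors* with constant equation $0$, whose values name a kind $\kappa_P$ through a fixed surjection.

Let $C$ consist of the agents $A_{\kappa,P}$. A profile belongs to $\Gamma$ if, for every kind $\kappa$, the following inputs and outputs are legal for $\kappa$:
$$out_P=A_{\kappa,P},\qquad in_P=\begin{cases}B_{\kappa_P,P}&\text{if $\kappa_P$ may follow $\kappa$ along $P$,}\\0&\text{otherwise.}\end{cases}$$
The model and the goal are computable from the tiles. We claim that a bounded evaluation wins $\Gamma$ for $C$ exactly when the tiles cannot tile the plane.

*Suppose they cannot.* Form a network whose nodes are the pairs $(\kappa,s)$, of kind $\kappa$, where $s$ is a tuple of scripts for $\bar C$. The selector scripts in $s$ contain no reactions, so they determine the kinds $\kappa_P$. Define the $P$-successor of $(\kappa,s)$ as follows.

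- If $\kappa_P$ may not follow $\kappa$ along $P$, it is the terminal $0$.
- Otherwise, if the script for $B_{\kappa_P,P}$ is $\mathrm{obey}(\mathrm{react}_{A_{\kappa_P,P}}(s'))$, it is $(\kappa_P,s')$.
- In the remaining case, that script contains no reaction, and the successor is the terminal equal to its value.

Apply the rule from Lemma 17(b), and put $v(\mathrm{react}_{A_{\kappa,P}}(s))=out_P(\kappa,s)$. This determines an evaluation. It wins $\Gamma$ because the rule is legal. It is bounded because following a pointer descends two layers in a script.

*Conversely, suppose an evaluation $v$ with bound $k$ wins $\Gamma$.* Extend it to infinite scripts by cutting them off below layer $k+1$ and inserting arbitrary values. All its defining conditions still hold, since each involves only the top $k+1$ layers.

Given a network without terminals, unfold each node $z$ into a tuple $s(z)$ of possibly infinite scripts. The selectors for $P$ are constants naming $\kappa(zP)$. The script for $B_{\kappa(zP),P}$ is $\mathrm{obey}(\mathrm{react}_{A_{\kappa(zP),P}}(s(zP)))$. All other scripts are $0$. Put
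$$out_P(z)=v\big(\mathrm{react}_{A_{\kappa(z),P}}(s(z))\big).$$

This depends only on the depth-$k$ view of $z$. The script for $B_{\kappa(zP),P}$ has value $out_P(zP)=in_P(z)$, so the winning condition for $s(z)$ implies that the labelling is legal at $z$. By Lemma 17(a), the tiles cannot tile the plane. This proves the claim.

By Theorem 15, $C$ can force $\Gamma$ in some refinement exactly when the tiles cannot tile the plane. Likewise, $\bar C$ can force the complement of $\Gamma$ in every refinement exactly when they can. Berger's theorem completes the proof. ∎
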